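\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\hz}{\widehat z}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{\Large\bf The Price of Simultaneous Acceleration:\\ A Cube-Root Law for Deterministic Methods on\\ Strongly Convex-Concave Bilinear Saddle-Point Problems}
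\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether one method can attain all the accelerated rates known for bilinear saddle-point problems, each with its sharp dependence on the distance to the solution. We consider Euclidean problems that are strongly convex-concave with condition number $\kappa\geq1$, and count the matrix-vector products of deterministic methods in unrestricted dimension. A bound on the dual distance permits accuracy $\epsilon$ with $\Theta(K_f)$ products, and a bound on the primal distance with $\Theta(K_g)$ products, where $K_f,K_g\in[1,\kappa]$ are the usual complexities of order $\epsilon^{-1/2}$. We prove that if one of the two bounds holds, but it is not known which, then the complexity is $\Theta(K_f+K_g+(\kappa K_fK_g)^{1/3})$. This holds both for the Lagrangian gap and for the weighted squared distance to the saddle point, and the lower bound is attained on quadratic games with known objectives. More generally, we determine the complexity for the Lagrangian gap, up to absolute constants, under any nondegenerate prior bounds on the two distances. The matching method is a proximal splitting that tests three candidate centers. Some nonlinear step is necessary, since every method with fixed coefficients has unbounded error when it is not known which bound holds.
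\end{abstract}

\tableofcontents

\section{Introduction}
Let $\X$ and $\Y$ be Euclidean spaces. We study the saddle-point problem
\begin{equation}\label{eq:spp}
\min_{x\in\X}\max_{y\in\Y}\ \mathcal L(x,y)=f(x)+\dual{Ax,y}-g(y),
\end{equation}
where $A:\X\to\Y$ is linear with $\nm A\leq L$, and $f,g$ are proper, closed and strongly convex with constants $\mu_f,\mu_g>0$. Throughout,
\[
\kappa:=L/\sqrt{\mu_f\mu_g}\geq1 .
\]
The case of interest is large $\kappa$, as in weakly regularized least squares or elastic net problems. There is a unique saddle point $\hz=(\hx,\hy)$. We place the initial guess at the origin and write $R_x=\nm\hx$ and $R_y=\nm\hy$. The error of $z=(x,y)$ is measured by the Lagrangian gap or by the weighted squared distance,
\begin{equation}\label{eq:err}
\G(z):=\mathcal L(x,\hy)-\mathcal L(\hx,y)\ \geq\ \D(z):=\frac{\mu_f}2\nm{x-\hx}^2+\frac{\mu_g}2\nm{y-\hy}^2 .
\end{equation}

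Our starting point is the accelerated primal-dual splitting of Luo \cite{Luo}, which enjoys four rates at once. Let its scaling parameters satisfy $\gamma_0\geq\mu_f$, $\beta_0\geq\mu_g$ and $\gamma_0\beta_0\leq L^2$. In the present setting, \cite[Theorem 5.2]{Luo} gives
\begin{equation}\label{eq:luo}
\G(z_k)\leq2\mathcal H_0\min\left\{\frac{L}{\sqrt{\gamma_0\beta_0}\,k},\ \frac{64L^2}{\mu_f\beta_0k^2},\ \frac{64L^2}{\mu_g\gamma_0k^2},\ \Big(1+\frac1\kappa\Big)^{-k}\right\},
\end{equation}
where $\mathcal H_0\leq\G(0)+\gamma_0R_x^2+\beta_0R_y^2$. The resulting complexity is a minimum of four terms, each of optimal order in $L,\mu_f,\mu_g$ and $\epsilon$.

The common factor $\mathcal H_0$, however, mixes the two distances. The second entry of \eqref{eq:luo} favors a small ratio $\gamma_0/\beta_0$, and the third favors a large one. If each sublinear entry carried only the distances that appear in the corresponding lower bound \cite{OX}, the estimate would be a constant times
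\begin{equation}\label{eq:bench}
\mathcal B_k:=\min\left\{\frac{LR_xR_y}{k},\ \frac{L^2R_y^2}{\mu_fk^2},\ \frac{L^2R_x^2}{\mu_gk^2}\right\}.
\end{equation}
Can \eqref{eq:luo} be improved to \eqref{eq:bench}, by adapting the scaling parameters or by any other means? One cannot simply run several methods and keep the best output, because neither error in \eqref{eq:err} can be evaluated. We show that the answer is negative for deterministic methods, and we find the order of the unavoidable loss.

\subsection{Literature review}
\subsubsection{Upper bounds}
Chambolle and Pock \cite{CP11,CP16} obtained the rates $\mathcal O(1/k)$, $\mathcal O(1/k^2)$ and the linear rate with a different parameter rule for each. Beck and Teboulle \cite{BT14} applied FISTA \cite{BT09} to the dual problem and proved $\nm{x_k-\hx}=\mathcal O(LR_y/(\mu_fk))$, a bound that does not involve $R_x$. Luo \cite{Luo} unified the regimes in one scheme, which also admits Bregman distances and smooth components. Further accelerated primal-dual schemes are given in \cite{LG,SCR,ZXH}. In practice, the ratio of the primal and dual step sizes is often adjusted during the run, for instance by the primal weight heuristic of \cite{PDLP}.

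\subsubsection{Lower bounds and adaptation}
Lower bounds for methods based on matrix-vector products go back to Nemirovsky \cite{Nem}. Two later works are closest to ours. Ouyang and Xu \cite{OX} proved bounds of order $LR_xR_y/k$ and $L^2R_y^2/(\mu_fk^2)$, for objective, duality gap and distance criteria. Zhang, Hong and Zhang \cite{ZHZ} proved the bound $\Omega(\kappa\ln(1/\epsilon))$ for proximal methods. See \cite{LG,Multi} for recent extensions. These results treat one regime at a time, so they leave open whether the entries of \eqref{eq:bench} are compatible. We know of no published result on that question.

Related effects are known in other models. In statistics, estimation over a union of convex classes can be much harder than over each class. Cai and Low \cite{CL} analyzed this by comparing one point from each class and by testing between the classes. Carmon and Hinder \cite{CH} studied the cost of unknown problem parameters in stochastic optimization. Problem \eqref{eq:spp} has no noise, and the only obstruction is the limited number of products.

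\subsection{Main contribution}
For $r_x,r_y,\epsilon>0$, set
\begin{equation}\label{eq:K}
K_0:=\frac{Lr_xr_y}{\epsilon},\qquad K_f:=\frac{Lr_y}{\sqrt{\mu_f\epsilon}},\qquad K_g:=\frac{Lr_x}{\sqrt{\mu_g\epsilon}}.
\end{equation}
All lower bounds below concern deterministic methods in unrestricted dimension. The methods may know $f$ and $g$ completely, and no linear span assumption is made.
\begin{itemize}
\item[(i)] Let $1\leq K_f,K_g\leq\kappa$. Over the problems with $R_y\leq r_y$ \emph{or} $R_x\leq r_x$, the number of products needed for $\G\leq\epsilon$, and also for $\D\leq\epsilon$, is
\[
\Theta\Big(K_f+K_g+(\kappa K_fK_g)^{1/3}\Big);
\]
see Theorem~\ref{thm:cube}. Either condition alone requires only $\Theta(K_f)$ or $\Theta(K_g)$ products. For $K_f=K_g=1$, two classes of constant complexity thus have a union of complexity $\Theta(\kappa^{1/3})$.
\item[(ii)] With $N$ products, $12\leq N\leq\kappa$, the smallest multiple of $\mathcal B_N$ that a method can guarantee on all problems is of order $\kappa/N$; see Theorem~\ref{thm:price}. The upper bound needs no information on $R_x,R_y$ or $\epsilon$, but its subproblems contain a known coupling of rank at most four.
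\item[(iii)] For any admissible set of prior bounds on $(R_x,R_y)$, we determine the complexity for the gap $\G$ up to absolute constants, including the regime of linear convergence; see Theorem~\ref{thm:main}, Corollary~\ref{cor:complexity} and Table~\ref{tab:main}. The matching method uses only products and proximal steps, where an infinite step length is allowed.
\item[(iv)] Methods with fixed coefficients, including the Euclidean versions of those in \cite{CP11,Luo}, have unbounded error on the class in (i) after any number of steps; see Proposition~\ref{prop:linear}.
\end{itemize}
These results do not contradict \eqref{eq:luo}. They determine how far its dependence on the initial distances can be improved.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c}
\hline
Prior information & Order of the number of products\\
\hline
$R_x\leq r_x$ and $R_y\leq r_y$ & $\min\{K_0,K_f,K_g\}$\\
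$R_y\leq r_y$ & $K_f$\\
$R_x\leq r_x$ & $K_g$\\
\hline
$R_x\leq r_x$ or $R_y\leq r_y$ & $\max\{K_f,K_g,(\kappa K_fK_g)^{1/3}\}$\\
$R_xR_y\leq r_xr_y$ & $(\kappa K_0)^{1/2}$\\
\hline
\end{tabular}
\caption{Deterministic complexity of reaching $\G\leq\epsilon$. Each entry is valid when it lies in $[1,\kappa]$. The first three rows have the orders expected from \cite{BT14,CP11,OX}.}
\label{tab:main}
\end{table}

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and introduces two effective radii. Section~\ref{sec:lower} constructs a pair of indistinguishable quadratic problems and proves the lower bound. Section~\ref{sec:upper} presents the algorithms. Section~\ref{sec:opt} adds a restart phase and collects the complexity results, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and problem classes}
A \emph{product} is one evaluation of $Ax$ or of $A^*y$. A \emph{proximal step} for $f$ is the minimization of $f(x)+\dual{v,x}+\frac\gamma2\nm x^2$ for given $v$ and $\gamma\geq0$, and likewise for $g$. The case $\gamma=0$ is the infinite step length, which is well defined by strong convexity. We call \eqref{eq:spp} a \emph{quadratic game} if
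\begin{equation}\label{eq:game}
f(x)=\frac{\mu_f}2\nm x^2-\dual{d_x,x},\qquad g(y)=\frac{\mu_g}2\nm y^2-\dual{d_y,y}
\end{equation}
for some $d_x\in\X$ and $d_y\in\Y$. In this case $\G=\D$. The parameters $L,\mu_f,\mu_g$ are fixed and known.

\begin{Def}
An $N$-method is a deterministic procedure that receives $\X,\Y,f,g$, performs arbitrary computations with these data, evaluates at most $N$ products at adaptively chosen vectors, and returns a point $z\in\X\times\Y$.
\end{Def}

\begin{Def}
For nonempty $\cR\subset[0,\infty)^2$, let $\mathcal P(\cR)$ consist of all problems \eqref{eq:spp}, in all dimensions, such that $R_x\leq a$ and $R_y\leq b$ for some $(a,b)\in\cR$. The minimax gap and the complexity are
\[
\mathcal E_N(\cR):=\inf_{N\text{-methods}}\ \sup_{\mathcal P(\cR)}\G(z),\qquad N_\epsilon(\cR):=\min\{N\geq1:\mathcal E_N(\cR)\leq\epsilon\}.
\]
\end{Def}

\subsection{Two effective radii}
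For $0<\tau\leq\kappa$, define
\begin{equation}\label{eq:radii}
a_\tau:=\sup_{(a,b)\in\cR}\min\Big\{a,\frac{Lb}{\mu_f\tau}\Big\},\qquad
b_\tau:=\sup_{(a,b)\in\cR}\min\Big\{b,\frac{La}{\mu_g\tau}\Big\}.
\end{equation}
We call $\cR$ \emph{admissible} if $0<a_\kappa<\infty$, and then put
\[
V(\tau):=L\,a_\tau b_\tau/\tau .
\]
The two suprema in \eqref{eq:radii} may be approached at different points of $\cR$. This is why a union of classes can be harder than its members.

\begin{lem}\label{lem:radii}
Let $\cR$ be admissible and $0<\tau\leq t\leq\kappa$. Then $a_\tau,b_\tau\in(0,\infty)$, and
\begin{gather}
\mu_f\tau a_\tau\leq Lb_\tau,\qquad \mu_g\tau b_\tau\leq La_\tau,\label{eq:ab}\\
(t/\tau)V(t)\leq V(\tau)\leq(t/\tau)^3V(t).\label{eq:V}
\end{gather}
\end{lem}
\begin{proof}
Since $\tau\leq\kappa$, we have $\mu_f\tau/L\leq L/(\mu_g\tau)$. Hence
\[
\frac{\mu_f\tau}L\min\Big\{a,\frac{Lb}{\mu_f\tau}\Big\}=\min\Big\{\frac{\mu_f\tau a}L,b\Big\}\leq\min\Big\{b,\frac{La}{\mu_g\tau}\Big\}.
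\]
This gives the first inequality in \eqref{eq:ab}, and the second is symmetric. By definition, $a_t\leq a_\tau\leq(t/\tau)a_t$ and $b_t\leq b_\tau\leq(t/\tau)b_t$. The remaining claims follow.
\end{proof}

\subsection{Rescaling}
Given $s_x,s_y>0$, substitute $x=s_xx'$, $y=s_yy'$ and divide $\mathcal L$ by $Ls_xs_y$. The new data are
\[
L'=1,\qquad\mu_f'=\frac{\mu_fs_x}{Ls_y},\qquad\mu_g'=\frac{\mu_gs_y}{Ls_x},\qquad\cR'=\{(a/s_x,b/s_y):(a,b)\in\cR\}.
\]
The radii become $a_\tau/s_x$ and $b_\tau/s_y$, and $\G,\D,V,\mathcal B_k$ are all divided by $Ls_xs_y$. The number $\kappa$, the counts of products and proximal steps, and the form \eqref{eq:game} are preserved.

We use two choices. By \eqref{eq:ab}, the choice $(s_x,s_y)=(a_\tau,b_\tau)$ leads to
\begin{equation}\label{eq:S1}
L=1,\qquad a_\tau=b_\tau=1,\qquad\mu_f,\mu_g\leq1/\tau,\qquad V(\tau)=1/\tau .
\end{equation}
The choice $(s_x,s_y)=(\mu_f^{-1/2},\mu_g^{-1/2})$ leads to
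\begin{equation}\label{eq:S2}
L=1,\qquad\mu_f=\mu_g=1/\kappa .
\end{equation}
Finally, exchanging $(x,f)$ with $(y,g)$ and replacing $A$ by $-A^*$ leaves $\G$ and $\D$ unchanged. We refer to this as \emph{symmetry}.

\section{Lower Bound from a Pair of Quadratic Problems}\label{sec:lower}
We use a bidiagonal chain and a resisting oracle, as in \cite{Nem,OX,ZHZ}. The new ingredient is the last link of the chain. If it is present, the dual solution is small, and if it is absent, the primal solution is small. The link also moves a coordinate of $\hx$ at the other end of the chain, so a method has to find out whether the link is there.

\subsection{The two problems}
In this subsection and the next, let $L=1$, $N\geq2$, $1\leq t\leq N$ and $\mu_f,\mu_g\leq1/t$. Put $\vartheta:=N/t\geq1$. Consider the backward recursion
\begin{equation}\label{eq:rec}
\xi_{j-1}=\xi_{j+1}+2\nu_j\xi_j,\qquad\nu_j:=\begin{cases}\mu_g,&j\text{ odd},\\ \mu_f,&j\text{ even}.\end{cases}
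\end{equation}
Let $\{p_j\}$ solve it for $1\leq j\leq2N$ with $(p_{2N},p_{2N+1})=(1,0)$. Let $\{q_j\}$ solve it for $1\leq j\leq2N-1$ with $(q_{2N-1},q_{2N})=(1,0)$. Both sequences are nonnegative, and nonincreasing along the even indices and along the odd indices. In particular, $p_0,q_1\geq1$. Define
\[
s:=\frac{q_0}{q_1},\qquad\delta:=\frac1{q_1(2p_0+p_1)},\qquad\Lambda:=\frac1{10\vartheta^2\sqrt N}.
\]

\begin{lem}\label{lem:seq}
We have
\[
p_0q_1-p_1q_0=1,\qquad s\leq2N\mu_g,\qquad p_1\leq2N\mu_fp_0,\qquad\tfrac13e^{-4\vartheta}\leq\delta\leq\tfrac12 .
\]
\end{lem}
\begin{proof}
Let $W_j:=p_jq_{j+1}-p_{j+1}q_j$. By \eqref{eq:rec}, $W_{j-1}=-W_j$ for $1\leq j\leq2N-1$. As $W_{2N-1}=-1$, we get $W_0=1$. Summing \eqref{eq:rec} over odd $j$ for $q$, and over even $j$ for $p$, gives
\[
q_0=2\mu_g\sum_{i=1}^Nq_{2i-1}\leq2N\mu_gq_1,\qquad p_1=2\mu_f\sum_{i=1}^Np_{2i}\leq2N\mu_fp_0 .
\]
Since $\nu_j\leq1/t$ and $e^{-1/t}+2/t\leq e^{1/t}$, backward induction yields $p_j,q_j\leq e^{(2N-j)/t}\leq e^{2\vartheta}$. Together with $p_0,q_1\geq1$, this gives the bounds on $\delta$.
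\end{proof}

Let $\X=\Y=\R^{2N+1}$. Take orthonormal vectors $u_0,\dots,u_N\in\X$ and orthonormal vectors $v_1,\dots,v_N\in\Y$, and write $x_{[i]}=\dual{u_i,x}$ and $y_{[i]}=\dual{v_i,y}$. Fix $\ell\in[\sqrt{\mu_f},1]$. For $\sigma\in\{0,1\}$, define problem $(\mathrm P_\sigma)$ by
\begin{equation}\label{eq:hard}
\begin{aligned}
f(x)&=\frac{\mu_f}2\nm x^2+\frac{\ell^2-\mu_f}2x_{[0]}^2-\frac{\Lambda\ell}2x_{[0]},\qquad
g(y)=\frac{\mu_g}2\nm y^2-\frac{\Lambda s}2y_{[1]},\\
A_\sigma x&=\frac12\sum_{i=1}^N\big(\omega_{i-1}x_{[i-1]}-\omega_ix_{[i]}\big)v_i,
\end{aligned}
\end{equation}
where $\omega_0=\ell$, $\omega_1=\dots=\omega_{N-1}=1$ and $\omega_N=\sigma$. Then
\[
\nm{A_\sigma x}^2\leq\frac12\sum_{i=1}^N\big(x_{[i-1]}^2+x_{[i]}^2\big)\leq\nm x^2 .
\]
The objectives do not depend on $\sigma$, and they involve no chain vectors other than $u_0$ and $v_1$. For $\ell=\sqrt{\mu_f}$, both problems are quadratic games.

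\subsection{The two saddle points}
\begin{lem}\label{lem:saddle}
The saddle points of the two problems have the following properties.
\begin{itemize}
\item[(i)] In $(\mathrm P_0)$, we have $\hx_{[0]}=0$, $R_x\leq\mu_gt/2$ and $R_y\leq1/2$.
\item[(ii)] In $(\mathrm P_1)$, we have $\ell\hx_{[0]}=\Lambda\delta$ and $R_y\leq\mu_ft/2$. If $\ell=1$, then also $R_x\leq1/2$.
\end{itemize}
\end{lem}
\begin{proof}
The optimality conditions are $\nabla f(\hx)+A_\sigma^*\hy=0$ and $\nabla g(\hy)=A_\sigma\hx$. They force the components orthogonal to the chain to vanish. Introduce
\[
\xi_0=\Lambda s+\ell\hx_{[0]},\qquad\xi_{2i-1}=\hy_{[i]},\qquad\xi_{2i}=\hx_{[i]}\quad(1\leq i\leq N).
\]
The condition along $u_0$ reads
\begin{equation}\label{eq:port}
2\ell\hx_{[0]}+\xi_1=\Lambda .
\end{equation}
The other conditions say that \eqref{eq:rec} holds for $1\leq j\leq2N-1+\sigma$, with $\xi_{2N+\sigma}=0$. By uniqueness, it suffices to exhibit a solution.

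For $\sigma=0$, take $\hx_{[0]}=0$ and $\xi_j=\Lambda q_j/q_1$. Then $\xi_0=\Lambda s$ and $\xi_1=\Lambda$, so all conditions hold. By monotonicity and Lemma~\ref{lem:seq},
\[
R_y\leq\sqrt N\Lambda\leq\frac12,\qquad R_x\leq\sqrt N\Lambda s\leq2\vartheta\sqrt N\Lambda\,\mu_gt\leq\frac{\mu_gt}2 .
\]

For $\sigma=1$, take $\ell\hx_{[0]}=\Lambda\delta$ and $\xi_j=\Lambda(s+\delta)p_j/p_0$. This agrees with the definition of $\xi_0$. Condition \eqref{eq:port} holds because
\[
2\delta p_0+(s+\delta)p_1=\delta(2p_0+p_1)+sp_1=\frac{1+q_0p_1}{q_1}=p_0 .
\]
Lemma~\ref{lem:seq} gives $s+\delta\leq2\vartheta+\frac12\leq\frac52\vartheta$, and hence $\xi_0\leq1/(4\vartheta\sqrt N)$. Therefore
\[
R_y\leq\sqrt N\xi_1\leq2N^{3/2}\mu_f\xi_0\leq\frac{N\mu_f}{2\vartheta}=\frac{\mu_ft}2 .
\]
If $\ell=1$, then $0\leq\hx_{[i]}\leq\xi_0$ for all $0\leq i\leq N$, so $R_x\leq\sqrt{N+1}\,\xi_0\leq1/2$.
\end{proof}

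\begin{lem}\label{lem:resist}
For every $N$-method, the vectors $u_i,v_i$ can be chosen so that the method returns the same point on $(\mathrm P_0)$ and $(\mathrm P_1)$.
\end{lem}
\begin{proof}
Order the chain as $e_{2i}=u_i$ and $e_{2i-1}=v_i$, and regard $\X$ and $\Y$ as orthogonal subspaces of $\X\times\Y$. The operators $A_\sigma$ and $A_\sigma^*$ link $e_j$ only to $e_{j\pm1}$. Only the link between $e_{2N-1}$ and $e_{2N}$ depends on $\sigma$.

Fix $e_0$ and $e_1$, which determines $f$ and $g$. We may assume that the method makes exactly $N$ queries. When the $j$-th query arrives, $e_0,\dots,e_j$ have been fixed. Choose a unit vector $e_{j+1}$ in the appropriate space, orthogonal to these vectors and to the first $j$ queries. After the last query, choose the remaining chain vectors one by one, orthogonal to their predecessors and to all queries. Each choice imposes at most $2N$ linear conditions in a space of dimension $2N+1$, so it is possible.

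The $j$-th query is then orthogonal to every $e_i$ with $i>j$. Its product is thus determined by $e_0,\dots,e_{j+1}$ and the links between them, and can be returned as soon as $e_{j+1}$ is chosen. Since $j+1\leq N+1\leq2N-1$, no answer depends on $\sigma$. The method is deterministic, so the two outputs coincide.
\end{proof}

\subsection{The lower bound}
\begin{thm}\label{thm:lower}
There is an absolute constant $C_1>0$ with the following property. Let $\cR$ be admissible, $N\geq2$ and $t=\min\{N,\kappa\}$, and consider any $N$-method.
\begin{itemize}
\item[(i)] There is a problem in $\mathcal P(\cR)$, with quadratic $f,g$ on $\R^{2N+1}$, on which the output satisfies
\[
\G(z)\geq C_1e^{-9N/\kappa}V(t).
\]
\item[(ii)] Suppose that $\cR$ contains the half-line $[0,\infty)\times\{\mu_fta_t/L\}$. Then there is a quadratic game in $\mathcal P(\cR)$, of the same dimension, on which
\[
\frac{\mu_f}2\nm{x-\hx}^2\geq C_1e^{-9N/\kappa}V(t).
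\]
\end{itemize}
\end{thm}
\begin{proof}
Use the scaling \eqref{eq:S1} with $\tau=t$. As $a_t=b_t=1$, there are $(a,b),(a',b')\in\cR$ with
\[
a\geq\tfrac12,\quad b\geq\tfrac12\mu_ft,\qquad a'\geq\tfrac12\mu_gt,\quad b'\geq\tfrac12 .
\]
For (i), take $\ell=1$. By Lemma~\ref{lem:saddle}, both $(\mathrm P_0)$ and $(\mathrm P_1)$ belong to $\mathcal P(\cR)$. For (ii), take $\ell=\sqrt{\mu_f}$. Then $(\mathrm P_0)$ belongs to $\mathcal P(\cR)$ as before. So does $(\mathrm P_1)$, because the rescaled set $\cR$ contains $[0,\infty)\times\{\mu_ft\}$.

Let $z=(x,y)$ be the common output provided by Lemma~\ref{lem:resist}. The two values of $\ell\hx_{[0]}$ are $0$ and $\Lambda\delta$. Hence, on at least one of the problems,
\begin{equation}\label{eq:sep}
\frac{\ell^2}2\big(x_{[0]}-\hx_{[0]}\big)^2\geq\frac{\Lambda^2\delta^2}8\geq\frac{e^{-8\vartheta}}{7200\,\vartheta^4N}=\frac{e^{-8\vartheta}}{7200\,\vartheta^5}\,V(t).
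\end{equation}
Since $\vartheta^5\leq120e^\vartheta$ and $\vartheta\leq1+N/\kappa$, the right side is at least $C_1e^{-9N/\kappa}V(t)$ for an absolute $C_1\in(0,1)$.

For the quadratic objectives \eqref{eq:hard}, the optimality conditions give
\begin{equation}\label{eq:gapquad}
\G(z)=\D(z)+\frac{\ell^2-\mu_f}2\big(x_{[0]}-\hx_{[0]}\big)^2 .
\end{equation}
Thus the left side of \eqref{eq:sep} is at most $\G(z)$, which proves (i). For $\ell^2=\mu_f$ it is at most $\frac{\mu_f}2\nm{x-\hx}^2$, which proves (ii).
\end{proof}

\begin{rem}\label{rem:init}
For $N\leq\kappa$, both hard problems satisfy $\G(0)\leq V(N)$. Indeed, by \eqref{eq:gapquad} and the formulas for $\hz$, the value $\G(0)$ does not depend on $\ell$. For $\ell=1$, Lemma~\ref{lem:saddle} gives $\G(0)\leq(\mu_f+\mu_g)/8+\Lambda^2\delta^2/2\leq1/N$ in the scaling \eqref{eq:S1}.
\end{rem}

\subsection{Methods with fixed coefficients}
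Consider scalar quadratic games, with $A=\alpha\in[-L,L]$. We say that a method has \emph{fixed coefficients} if its output on these games is $\Pi(\alpha)(d_x,d_y)^\top$, where $\Pi$ is a $2\times2$ matrix of polynomials that does not depend on $(d_x,d_y)$.

Proximal and gradient steps for \eqref{eq:game} are affine. The definition therefore covers any fixed number of steps of the Euclidean methods in \cite{CP11,Luo}, with or without fixed restarts, when they start at the origin with parameters chosen from $L,\mu_f,\mu_g$ and $\cR$.

\begin{prop}\label{prop:linear}
For every method with fixed coefficients, $\D(z)$ is unbounded over the scalar quadratic games with $R_xR_y=0$.
\end{prop}
\begin{proof}
The saddle point satisfies $M(\alpha)\hz=(d_x,d_y)^\top$, where
\[
M(\alpha)=\begin{pmatrix}\mu_f&\alpha\\-\alpha&\mu_g\end{pmatrix}.
\]
Hence $z-\hz=(\Pi(\alpha)M(\alpha)-I)\hz$. The identity $\Pi M=I$ cannot hold on $[-L,L]$, since $\det M=\mu_f\mu_g+\alpha^2$ has no polynomial inverse. So, for some $\alpha$, one column of $\Pi(\alpha)M(\alpha)-I$ is nonzero. Choose $(d_x,d_y)$ so that $\hz$ tends to infinity along the corresponding axis.
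\end{proof}

\section{Primal-Dual Splitting with Center Selection}\label{sec:upper}
The algorithm has two stages. The first produces three points, one of which is within the effective radii of $\hz$. The second runs a splitting method from their mean. Each run either rules out one of the points or delivers an accurate output.

\subsection{Three candidate centers}
The following estimate is due to Beck and Teboulle \cite{BT14}. We include its short derivation.

\begin{lem}[\cite{BT14}]\label{lem:fdpg}
For $k\geq1$, one can compute $\widetilde x$ and $\widetilde y$ with
\[
\nm{\widetilde x-\hx}\leq\frac{2LR_y}{\mu_fk},\qquad\nm{\widetilde y-\hy}\leq\frac{2LR_x}{\mu_gk},
\]
using $4k+2$ products, $4k+2$ proximal steps, and no knowledge of $R_x$ or $R_y$.
\end{lem}
\begin{proof}
Let $x(y):=\argmin_x\{f(x)+\dual{Ax,y}\}$ and $F(y):=f^*(-A^*y)+g(y)=-\mathcal L(x(y),y)$. The first term of $F$ has gradient $-Ax(y)$, which is $L^2/\mu_f$-Lipschitz. By \cite[Theorem 4.4]{BT09}, $k$ steps of FISTA from the origin give $y_k$ with
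\[
F(y_k)-F(\hy)\leq\frac{2L^2R_y^2}{\mu_f(k+1)^2}.
\]
Put $\widetilde x=x(y_k)$. Strong convexity and $\mathcal L(\hx,y_k)\leq\mathcal L(\hx,\hy)=-F(\hy)$ imply
\[
\frac{\mu_f}2\nm{\widetilde x-\hx}^2\leq\mathcal L(\hx,y_k)-\mathcal L(\widetilde x,y_k)\leq F(y_k)-F(\hy).
\]
This costs $2k+1$ products and $2k+1$ proximal steps. The point $\widetilde y$ is obtained by symmetry.
\end{proof}

\begin{lem}\label{lem:centers}
Let $1\leq k\leq2\kappa$ and $\tau=k/2$. One of the points $(0,0)$, $(\widetilde x,0)$, $(0,\widetilde y)$, denoted by $w^*=(w_x^*,w_y^*)$, satisfies
\[
\nm{w_x^*-\hx}\leq\min\Big\{R_x,\frac{LR_y}{\mu_f\tau}\Big\},\qquad\nm{w_y^*-\hy}\leq\min\Big\{R_y,\frac{LR_x}{\mu_g\tau}\Big\}.
\]
\end{lem}
\begin{proof}
Take $w_x^*=\widetilde x$ if $LR_y/(\mu_f\tau)<R_x$, and $w_x^*=0$ otherwise. Take $w_y^*=\widetilde y$ if $LR_x/(\mu_g\tau)<R_y$, and $w_y^*=0$ otherwise. The bounds follow from Lemma~\ref{lem:fdpg}. The two strict inequalities cannot hold together, since they would imply $\kappa<\tau$.
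\end{proof}

\subsection{Lyapunov analysis}
Let $L=1$. Write $h(z)=f(x)+g(y)$ and $Sz=(A^*y,-Ax)$. Then $S^*=-S$, $\nm S\leq1$, and
\begin{equation}\label{eq:gapS}
\G(z)=h(z)-h(\hz)+\dual{Sz,z-\hz}.
\end{equation}
Let $P$ be an orthogonal projector on $\X\times\Y$ and put $B:=PSP$. Starting from $z_{-1}=z_0=c$, consider the scheme
\begin{equation}\label{eq:frb}
0\in\partial h(z_{i+1})+(S-B)z_{i+1}+B(2z_i-z_{i-1})+2P(z_{i+1}-z_i).
\end{equation}
Each step has a unique solution, because $\partial h+S-B+2P$ is maximal and strongly monotone. For $P=I$, it is the forward-reflected-backward method of Malitsky and Tam \cite{MT}:
\[
z_{i+1}=\mathbf{prox}_{h/2}\big(z_i-\tfrac12S(2z_i-z_{i-1})\big).
\]
After $k$ steps, define
\begin{equation}\label{eq:out}
\bar z:=\frac1k\sum_{i=1}^kz_i,\qquad c^+:=z_k-\frac12B(z_k-z_{k-1}).
\end{equation}
If $S-B$ is known, this requires at most $2k+2$ products. For $P=I$, it also requires $2k$ proximal steps. The next lemma is the usual energy estimate for this method, written with the projector.

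\begin{lem}\label{lem:lyap}
The points \eqref{eq:out} satisfy
\begin{equation}\label{eq:lyap}
k\,\G(\bar z)\leq\nm{P(c-\hz)}^2-\nm{P(c^+-\hz)}^2 .
\end{equation}
If $P=I$, then for every $w\in\X\times\Y$,
\begin{equation}\label{eq:test}
0\leq k\,\G(\bar z)\leq2\dual{c^+-c,w-c}+\nm{w-\hz}^2 .
\end{equation}
\end{lem}
\begin{proof}
Put $\Delta_i=P(z_i-z_{i-1})$ and $\eta_i=P(z_i-\hz)$, and define
\[
H_i:=\nm{\eta_i}^2-\dual{B\Delta_i,\eta_i}+\tfrac12\nm{\Delta_i}^2 .
\]
The inclusion \eqref{eq:frb} says that $B(\Delta_{i+1}-\Delta_i)-2\Delta_{i+1}$ belongs to $\partial h(z_{i+1})+Sz_{i+1}$. This vector lies in the range of $P$, and $\eta_{i+1}-\eta_i=\Delta_{i+1}$. By \eqref{eq:gapS} and convexity,
\begin{align*}
\G(z_{i+1})&\leq\dual{B(\Delta_{i+1}-\Delta_i)-2\Delta_{i+1},\eta_{i+1}}\\
&=\dual{B\Delta_{i+1},\eta_{i+1}}-\dual{B\Delta_i,\eta_i}-\dual{B\Delta_i,\Delta_{i+1}}
+\nm{\eta_i}^2-\nm{\eta_{i+1}}^2-\nm{\Delta_{i+1}}^2\\
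&\leq H_i-H_{i+1}.
\end{align*}
The last step uses $|\dual{B\Delta_i,\Delta_{i+1}}|\leq\frac12\nm{\Delta_i}^2+\frac12\nm{\Delta_{i+1}}^2$. Moreover,
\[
H_0=\nm{P(c-\hz)}^2,\qquad H_k\geq\nm{\eta_k-\tfrac12B\Delta_k}^2=\nm{P(c^+-\hz)}^2 .
\]
Summation and the convexity of $\G$ prove \eqref{eq:lyap}.

For $P=I$, the right side of \eqref{eq:lyap} equals
\[
2\dual{c^+-c,w-c}+2\dual{c^+-c,\hz-w}-\nm{c^+-c}^2 .
\]
The last two terms together are at most $\nm{w-\hz}^2$, which gives \eqref{eq:test}.
\end{proof}

\subsection{The overall algorithm}
Inequality \eqref{eq:test} is useful in both directions. A very negative inner product shows that $w$ is far from $\hz$; this is the familiar separation property of proximal iterations, see \cite{SS}. If $c$ is the mean of the candidates, then the inner products sum to zero. So if none is very negative, none is large, and \eqref{eq:test} bounds the gap without identifying the good candidate.

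\begin{algorithm}[H]
\caption{Primal-dual splitting with center selection}
\label{algo:select}
\begin{algorithmic}[1]
\REQUIRE An integer $1\leq k\leq2\kappa$ and the radii $a_\tau,b_\tau$ for $\tau=k/2$.
\STATE Rescale the problem to \eqref{eq:S1}.
\STATE Compute $\widetilde x,\widetilde y$ by Lemma~\ref{lem:fdpg} and set $\mathcal C=\{(0,0),(\widetilde x,0),(0,\widetilde y)\}$.
\REPEAT
\STATE Let $c$ be the mean of the points in $\mathcal C$.
\STATE Run $k$ steps of \eqref{eq:frb} from $c$ with $P=I$, and form $\bar z$ and $c^+$ by \eqref{eq:out}.
\STATE Delete from $\mathcal C$ every $w$ with $\dual{c^+-c,w-c}<-1$.
\UNTIL{no point has been deleted in this pass}
\STATE Return $\bar z$ in the original variables.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:select}
Let $\cR$ be admissible and $1\leq k\leq2\kappa$. Algorithm~\ref{algo:select} uses at most $10k+8$ products and at most $10k+2$ proximal steps. On every problem in $\mathcal P(\cR)$, its output satisfies
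\[
\G(\bar z)\leq3V(k/2).
\]
\end{thm}
\begin{proof}
In each pass, the numbers $\varphi(w):=\dual{c^+-c,w-c}$, $w\in\mathcal C$, sum to zero. Hence $\mathcal C$ never becomes empty, and there are at most three passes. The cost is at most $4k+2+3(2k+2)$ products and $4k+2+6k$ proximal steps.

By Lemma~\ref{lem:centers} and \eqref{eq:S1}, the initial list contains a point $w^*$ with
\[
\nm{w^*-\hz}^2\leq a_\tau^2+b_\tau^2=2 .
\]
By \eqref{eq:test}, $\varphi(w^*)\geq-1$ in every pass, so $w^*$ is never deleted. In the last pass, there are at most three values $\varphi(w)$, each at least $-1$, and they sum to zero. Thus $\varphi(w^*)\leq2$, and \eqref{eq:test} gives $k\,\G(\bar z)\leq6$. Finally, $6/k=3V(\tau)$ in the scaling \eqref{eq:S1}.
\end{proof}

\subsection{A variant without prior information}
The test in Algorithm~\ref{algo:select} depends on the prior bounds. It can be avoided by treating the span of the candidates implicitly, in the spirit of deflation for linear systems \cite{Nic}.

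\begin{algorithm}[H]
\caption{Deflated primal-dual splitting}
\label{algo:deflate}
\begin{algorithmic}[1]
\REQUIRE An integer $1\leq k\leq2\kappa$.
\STATE Rescale the problem to \eqref{eq:S2} and compute $\widetilde x,\widetilde y$ by Lemma~\ref{lem:fdpg}.
\STATE Let $P$ project onto the orthogonal complement of ${\rm span}\{(\widetilde x,0),(0,\widetilde y)\}$.
\STATE Evaluate $A\widetilde x$ and $A^*\widetilde y$, and run $k$ steps of \eqref{eq:frb} from $c=0$.
\STATE Return $\bar z$ in the original variables.
\end{algorithmic}
\end{algorithm}

With $P^\perp=I-P$, we have $S-B=SP^\perp-(SP^\perp)^*P$. This operator has rank at most four and is determined by $A\widetilde x$ and $A^*\widetilde y$. Solving \eqref{eq:frb} for $z_{i+1}$ therefore needs no additional products, although it is no longer a plain proximal step.

\begin{thm}\label{thm:deflate}
For $1\leq k\leq2\kappa$, Algorithm~\ref{algo:deflate} uses at most $6k+6$ products. On every problem \eqref{eq:spp}, its output satisfies
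\[
\G(\bar z)\leq\frac{8\kappa}k\,\mathcal B_k .
\]
\end{thm}
\begin{proof}
The count is $(4k+2)+2+(2k+2)$. Work in the scaling \eqref{eq:S2} and put $\theta=2\kappa/k\geq1$. The point $w^*$ of Lemma~\ref{lem:centers} satisfies $Pw^*=0$. Hence \eqref{eq:lyap} gives
\[
k\,\G(\bar z)\leq\nm{P\hz}^2\leq\nm{w^*-\hz}^2\leq\min\{R_x,\theta R_y\}^2+\min\{R_y,\theta R_x\}^2 .
\]
Each of the last two terms is at most $\theta\min\{R_xR_y,\theta R_y^2,\theta R_x^2\}\leq2\theta k\mathcal B_k$. Thus $\G(\bar z)\leq4\theta\mathcal B_k$.
\end{proof}

\section{Restart and Optimal Complexity}\label{sec:opt}
\subsection{The minimax gap}
For budgets larger than $\kappa$, we append a standard fixed restart phase; compare \cite[Section 7]{Luo}.

\begin{thm}\label{thm:main}
There are absolute constants $C_1,C_2>0$ such that, for every admissible $\cR$, every $N\geq36$ and $t=\min\{N,\kappa\}$,
\[
C_1e^{-9N/\kappa}\,\frac{La_tb_t}t\ \leq\ \mathcal E_N(\cR)\ \leq\ C_2e^{-N/(35\kappa)}\,\frac{La_tb_t}t .
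\]
The lower bound holds for all $N\geq2$. The upper bound is attained by a method that accesses $f$ and $g$ only through at most $N$ proximal steps.
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, run Algorithm~\ref{algo:select} with $k=\min\{\lfloor N/36\rfloor,\lfloor2\kappa\rfloor\}$. It uses at most $18k\leq N/2$ products and at most $N/2$ proximal steps. Since $t/144\leq k/2\leq t$, Theorem~\ref{thm:select} and \eqref{eq:V} give a point with gap at most $3\cdot144^3V(t)$.

Now use the scaling \eqref{eq:S2}, in which \eqref{eq:err} reads $\nm{z-\hz}^2\leq2\kappa\,\G(z)$. By \eqref{eq:lyap}, a run of $\lceil4\kappa\rceil$ steps from $c=z$ with $P=I$ returns $\bar z$ with $\G(\bar z)\leq\G(z)/2$. Such a run uses at most $12\kappa$ products and at most $12\kappa$ proximal steps. The remaining budget allows $\lfloor N/(24\kappa)\rfloor$ runs, and $2^{-\lfloor N/(24\kappa)\rfloor}\leq2e^{-N/(35\kappa)}$.
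\end{proof}

\begin{cor}\label{cor:complexity}
Let $\cR$ be admissible. The following hold with absolute implied constants.
\begin{itemize}
\item[(i)] If $V(\tau)=\epsilon$ for some $\tau\in[1,\kappa]$, then $N_\epsilon(\cR)=\Theta(\tau)$.
\item[(ii)] If $\epsilon\leq V(\kappa)$, then $N_\epsilon(\cR)=\Theta\big(\kappa+\kappa\ln(V(\kappa)/\epsilon)\big)$.
\end{itemize}
\end{cor}
\begin{proof}
(i) For $2\leq N\leq\tau$, Theorem~\ref{thm:main} and \eqref{eq:V} give $\mathcal E_N\geq C_1e^{-9}\epsilon\tau/N$. Since $\mathcal E_N$ is nonincreasing in $N$ and $N_\epsilon\geq1$, this yields $N_\epsilon=\Omega(\tau)$. For $N\geq\max\{36,\tau\}$ and $t=\min\{N,\kappa\}$, we have $V(t)\leq\epsilon\tau/t$ and $e^{-N/(35\kappa)}/t\leq35/N$. Hence $\mathcal E_N\leq35C_2\epsilon\tau/N$, and $N_\epsilon=\mathcal O(\tau)$.

(ii) Part (i) with $\tau=\kappa$ gives $N_\epsilon=\Omega(\kappa)$. As $V(t)\geq V(\kappa)$, the lower bound of Theorem~\ref{thm:main} also gives $\max\{N_\epsilon,2\}\geq\frac\kappa9\ln(C_1V(\kappa)/\epsilon)$. Together these prove the lower estimate. The upper estimate follows from Theorem~\ref{thm:main} with $N\geq36\kappa$.
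\end{proof}

\subsection{The cube-root law}
For $r_x,r_y>0$, consider the two strips
\[
\cR_f:=[0,\infty)\times[0,r_y],\qquad\cR_g:=[0,r_x]\times[0,\infty).
\]

\begin{thm}\label{thm:cube}
Let $K_f,K_g$ be given by \eqref{eq:K} and assume $1\leq K_f,K_g\leq\kappa$. Then $N_\epsilon(\cR_f)=\Theta(K_f)$ and $N_\epsilon(\cR_g)=\Theta(K_g)$, whereas
\[
N_\epsilon(\cR_f\cup\cR_g)=\Theta\Big(K_f+K_g+(\kappa K_fK_g)^{1/3}\Big).
\]
The implied constants are absolute. All three statements remain true if $\G$ is replaced by $\D$, and if the classes are restricted to quadratic games.
\end{thm}
\begin{proof}
The radii $(a_\tau,b_\tau)$ are $(Lr_y/(\mu_f\tau),\,r_y)$ for $\cR_f$ and $(r_x,\,Lr_x/(\mu_g\tau))$ for $\cR_g$. Hence $V(\tau)$ equals $\epsilon K_f^2/\tau^2$ and $\epsilon K_g^2/\tau^2$, respectively. For the union,
\begin{equation}\label{eq:union}
a_\tau=\max\Big\{\frac{Lr_y}{\mu_f\tau},r_x\Big\},\qquad b_\tau=\max\Big\{\frac{Lr_x}{\mu_g\tau},r_y\Big\}.
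\end{equation}
Since $\tau\leq\kappa$, the product of the two first entries is at least $r_xr_y$. Therefore
\begin{equation}\label{eq:Vunion}
V(\tau)=\epsilon\max\left\{\frac{\kappa K_fK_g}{\tau^3},\ \frac{K_f^2}{\tau^2},\ \frac{K_g^2}{\tau^2}\right\}.
\end{equation}
This equals $\epsilon$ at $\tau=\max\{K_f,K_g,(\kappa K_fK_g)^{1/3}\}\in[1,\kappa]$. Corollary~\ref{cor:complexity}(i) proves the three statements for $\G$.

The upper bounds carry over to $\D\leq\G$ and to subclasses. For the lower bounds, it suffices to check that Theorem~\ref{thm:lower}(ii), or its symmetric counterpart, applies for each $t\leq\kappa$. This is clear for a single strip. For the union, at least one of the maxima in \eqref{eq:union} is attained by its first entry, since otherwise $\kappa<t$. If $a_t=Lr_y/(\mu_ft)$, the required half-line is $[0,\infty)\times\{r_y\}\subset\cR_f$. The other case is symmetric.
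\end{proof}

The remaining rows of Table~\ref{tab:main} also follow from Corollary~\ref{cor:complexity}(i). For $\cR=\{(r_x,r_y)\}$, we have $V(\tau)=\epsilon\min\{K_0/\tau,K_f^2/\tau^2,K_g^2/\tau^2\}$. For $\cR=\{(a,b):ab\leq r_xr_y\}$, we have $a_\tau^2=Lr_xr_y/(\mu_f\tau)$ and $b_\tau^2=Lr_xr_y/(\mu_g\tau)$, so that $V(\tau)=\epsilon\kappa K_0/\tau^2$.

\subsection{The price of simultaneous rates}
We now answer the question posed after \eqref{eq:bench}.

\begin{thm}\label{thm:price}
There are absolute constants $C_3,C_4>0$ such that the following hold for $12\leq N\leq\kappa$.
\begin{itemize}
\item[(i)] For every $N$-method, there is a quadratic game with $\X=\Y=\R^{2N+1}$ on which $\D(z)>0$ and
\[
\G(z)=\D(z)\geq C_3\frac\kappa N\min\left\{\frac{L^2R_y^2}{\mu_fN^2},\frac{L^2R_x^2}{\mu_gN^2}\right\}\geq C_3\frac\kappa N\,\mathcal B_N .
\]
\item[(ii)] Algorithm~\ref{algo:deflate} with $k=\lfloor N/12\rfloor$ is an $N$-method, and $\G(\bar z)\leq C_4\frac\kappa N\mathcal B_N$ on every problem \eqref{eq:spp}.
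\end{itemize}
\end{thm}
\begin{proof}
(i) Take $\epsilon=1$ and choose $r_x,r_y$ so that $K_f=K_g=N$. On $\mathcal P(\cR_f\cup\cR_g)$, the displayed minimum is at most $1$. By \eqref{eq:Vunion}, $V(N)=\kappa/N$. As in the proof of Theorem~\ref{thm:cube}, Theorem~\ref{thm:lower}(ii) provides a quadratic game in this class with $\D(z)\geq C_1e^{-9}\kappa/N$.

(ii) We have $6k+6\leq12k\leq N$ and $k\geq N/24$, so $\mathcal B_k\leq24^2\mathcal B_N$. Apply Theorem~\ref{thm:deflate}.
\end{proof}

\begin{rem}
Estimates such as \eqref{eq:luo} also contain a decaying multiple of the initial gap. Such a term does not remove the obstruction. By Remark~\ref{rem:init}, the game in part (i) has $\G(0)\leq\kappa/N$. Its error thus exceeds $\mathcal B_N+\G(0)/N$ by a factor of order at least $\min\{N,\kappa/N\}$.
\end{rem}

\section{Conclusion}\label{sec:con}
We have determined, up to absolute constants, how many matrix-vector products a deterministic method needs to reduce the Lagrangian gap of a strongly convex-concave bilinear problem, under any admissible prior bounds on the primal and dual distances. With both distances known, the complexity in the sublinear regime is the expected minimum of three terms. If only one of two distance bounds is known to hold, the geometric mean of $K_f$, $K_g$ and $\kappa$ appears. Consequently, for $12\leq N\leq\kappa$, the simultaneous estimate of \cite{Luo} can be given the sharp distance factors \eqref{eq:bench} only at a loss of order $\kappa/N$, and this loss suffices.

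The lower bounds apply to any larger class that contains the quadratic problems used here, including the Bregman and composite classes of \cite{Luo}. Our upper bounds are Euclidean and do not count gradient evaluations of smooth components. We have not optimized the constants, and we leave open whether randomized methods obey the same cube-root law.

\end{document}
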